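# Trading Delay Variables for Constraints in Single Delay Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delay Management Problem with one initial delay has a compact mixed integer model, with a delay variable at every node, and an exponentially large model with no such variables. We study what lies between the two. We consider linear formulations that are independent of the passenger numbers, retain every wait-depart policy, and use $r$ additional variables of arbitrary meaning. Suppose that $n\ge r$ nodes can pass on the delay and that at most $q$ passenger paths share a connection. In the worst case, matching the linear relaxation of the compact model takes $(q+1)^{n-r}$ constraints, up to a factor polynomial in the instance size. On the networks that attain this bound, enlarging the big-M constant by any fixed factor greater than one changes the minimum to $(4q)^{n/2+o(n)}$, provided that $r\to\infty$ and $r=o(n)$. On the same networks no constant, however large, avoids exponential size when $r\le n/5$. The lower bounds for large constants follow from Gromov's waist inequality.

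*Key words:* Delay Management; Extended Formulations; Big-M Constants; Lower Bounds

## Introduction

When a vehicle is late, the vehicles that connect to it can either wait or leave on time. Waiting spreads the delay, while leaving costs the transferring passengers a full period of the timetable. The Delay Management Problem (DMP) of Schöbel (2001) asks for the decisions that minimize the total delay of the passengers. We consider the version with a single initial delay, fixed passenger paths and no capacity restrictions.

Heilporn et al. (2008) looked for models of DMP with few variables. Their model MILP1 has a delay variable at each node. These variables have no cost, and projecting them out gives a second model, MILP2. De Giovanni et al. (2014) derived cover cuts for both. Dal Sasso et al. (2019) strengthened the cuts, tightened the big-M constants and discarded unnecessary paths, which led to the models MILP1′ and MILP2′. They note that MILP2′ can still have exponentially many constraints.

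This leaves room for an intermediate model. A few well-chosen variables, which need not be node delays, might remove most of the constraints of MILP2′. One might also give up some of the tightness of the constants in exchange for a smaller model.

Several earlier works concern the number of variables in a formulation. Jeroslow (1975) and Kaibel and Weltge (2015) prove exponential lower bounds for integer programs without additional variables. Hildebrand et al. (2017) and Cevallos et al. (2018) bound the number of integer variables. Closest to our question, Conforti et al. (2020) show that polynomial-size descriptions of the convex hull of two polytopes can require linearly many additional variables, and they extend this to approximations.

The standard tool for such statements is a count: projecting $r$ variables out of $m$ inequalities leaves at most $m^{r+1}$ irredundant ones. For DMP this gives about $(q+1)^{n/(r+1)}$ constraints, which says nothing against polynomial size once $r$ is a fixed fraction of $n$. For some problems this rate is essentially correct, as with clause encodings of parity (Emdin et al. 2022). Lower bounds on extension complexity do not help either, because MILP1′ is compact. We know of no earlier bound for DMP, or for the minimum cut problem that it contains, that goes beyond the count.

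The aim of this paper is to show that the exponent for DMP is linear in $n$ instead of $n/r$, and to determine how it depends on the big-M constant. All lower bounds concern formulations that are independent of the passenger numbers and retain every wait-depart policy. Section 1 recalls the models and defines a family of networks. Section 2 proves that, with the tight constant, partial Fourier-Motzkin elimination is optimal in the worst case up to a polynomial factor. Section 3 constructs formulations of our networks in which a slightly larger constant halves the exponent of $q$. Section 4 shows that this construction is asymptotically optimal when $r\to\infty$ and $r=o(n)$, and that the size stays exponential for every constant when $r\le n/5$. For $q$ exponential in $n$, it also treats formulations that are only assumed to have a bounded integrality gap. Section 5 lists what remains open.

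## 1. Basic formulations and a family of networks

### 1.1. The models and partial elimination

We follow the notation of Dal Sasso et al. (2019), except that the initially delayed node is called $0$. The nodes of an acyclic graph $(K,A^R\cup A^C)$ are vehicle arrivals. They are joined by direct-ride arcs $A^R$ and connection arcs $A^C$, each with a nonnegative slack. A passenger path $p\in P$ carries $c_p\ge0$ passengers, uses the connection arcs $A^C_p$ and ends at $v_p$. The initial delay is $D$ and the period is $T$, with $0<D\le T$.

Let $L_{0k}$ be the least total slack of a path from $0$ to $k$. The tightened constants are $M_k=\max\{0,D-L_{0k}\}$ and $\sigma_{ij}=\min\{slack_{ij},M_i\}$. The binary variable $z_p$ indicates that path $p$ is maintained, and we always write $y_p=1-z_p$. Model MILP1′ minimizes

$$\sum_{p\in P}c_p\,(Ty_p+u_p) \tag{1}$$

subject to $d\ge0$, $u\ge0$, $d_0\ge D$ and

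$$\begin{aligned}
d_j&\ge d_i-\sigma_{ij} && \forall (i,j)\in A^R,\\
d_j&\ge d_i-\sigma_{ij}-(M_i-\sigma_{ij})y_p && \forall p\in P,\ (i,j)\in A^C_p,\\
u_p&\ge d_{v_p}-M_{v_p}y_p && \forall p\in P.
\end{aligned}$$

Model MILP2′ is its projection onto $(z,u)$.

Call a node $k\ne0$ *inner* if $M_k>0$ and $k$ has an arc to a node $j$ with $M_j>0$. Let $n$ be the number of inner nodes, and let $q\ge1$ bound the number of passenger paths through any connection arc. Keeping the delay variables of only $r$ inner nodes gives the following bound, proved in Appendix A.

**PROPOSITION 1.** *For every instance and every $0\le r\le n$, the projection onto $(z,u)$ of the linear relaxation of MILP1′ can be described with $r$ additional variables and at most*
$$(r+1)(r+|P|)\,q(q+1)^{n-r}+3|P|$$
*inequalities.*

### 1.2. The networks

For $n,q\ge1$, the network $\mathcal N(n,q)$ has *core nodes* $0,1,\dots,n+1$, each on its own vehicle. There is a connection arc $(i,j)$ of slack zero for every pair of core nodes $i<j$. After core node $j\ge1$, its vehicle makes $q$ further stops, and the first of these rides has slack $D$.

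For each connection arc $(i,j)$ there are $q$ passenger paths. They start at $i$, use $(i,j)$, and end at the $q$ stops after $j$. Let $E$ be the set of all these paths. One more path, denoted by $*$, rides into node $n+1$ from the preceding stop of its vehicle.

No passenger changes vehicle more than once. The inner nodes are $1,\dots,n$, and $|P|=q\binom{n+2}{2}+1$.

We view $E$ as the arc set of a multigraph $G$ on the core nodes, with $q$ parallel arcs for each pair $i<j$. A *route* is a directed path of $G$ from $0$ to $n+1$. Exactly $q^{|S|+1}$ routes have a given set $S$ of inner nodes, so there are $q(q+1)^n$ routes in all. For a path $\pi$ of $G$, let $\chi_\pi$ be its incidence vector and let $y(\pi)=\sum_{e\in\pi}y_e$.

A *policy* is a binary vector $z$ together with the least $u$ that is feasible for it in MILP1′. In a policy, $u_e=0$ for all $e\in E$. Moreover, $u_*=D$ if $y_*=0$ and $y(\pi)=0$ for some route $\pi$, and $u_*=0$ otherwise.

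Apart from bounds and redundant rows, MILP2′ consists of the inequalities

$$u_*\ \ge\ D-M\,\big(y_*+y(\pi)\big)\qquad\text{for all routes }\pi, \tag{2}$$

with $M=D$. On this network the cover cuts of Dal Sasso et al. (2019) coincide with these inequalities.

A *formulation with $r$ additional variables* is a finite system of linear inequalities in $(z,u,w)$, with $w\in\mathbb R^r$, such that every policy extends to a solution. The system may not depend on $c$. Its *size* is its number of inequalities. The coefficients are arbitrary reals. Solutions are always those of the linear system, so it is irrelevant whether some of the $w$ are declared integer.

We measure the strength of a formulation in two ways.

- It has *constant $M$* if it implies $0\le z\le1$, $u\ge0$ and (2).
- It has *gap at most $\alpha$* if, for every $c\ge0$, the minimum of (1) over its solutions is at least $1/\alpha$ times the optimal value of DMP.

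We denote by $f(r,M)$ the least size of a formulation of $\mathcal N(n,q)$ with $r$ additional variables and constant $M$.

Every formulation that is at least as strong as MILP1′ has constant $D$. Having *some* finite constant is a much weaker requirement. Given the bounds, it only says that fixing $y_*+y(\pi)=0$ forces $u_*\ge D$. Indeed, the minimum of $u_*$ subject to $y_*+y(\pi)\le t$ is a finite piecewise linear function of $t\ge0$, so it has bounded slope.

With $M=D$, the inequalities (2) are the path constraints of a minimum cut problem on $G$ followed by two arcs in series, with variables $y_*$ and $u_*/D$. (The link between DMP and minimum cuts goes back to Gatto et al. 2004.) Hence MILP2′ has gap $1$ on $\mathcal N(n,q)$. Replacing each $y_p$ by $\min\{1,My_p/D\}$ then shows that constant $M\ge D$ implies gap at most $M/D$.

## 2. Formulations with the tight constant

For $x\in\{0,1\}^n$, set $x_0=1$ and $x_{n+1}=0$. Define $y(x)\in\{0,1\}^E$ by
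$$y(x)_e=x_i(1-x_j)\qquad\text{for each arc $e$ from $i$ to $j$.}$$
Thus $y(x)$ drops the connections that leave the node set marked by $x$, and it cuts every route.

The first step puts an arbitrary formulation into a form with nonnegative coefficients on $y$.

**LEMMA 1.** *Consider a formulation of $\mathcal N(n,q)$ of size $m$, with $r$ additional variables and constant $M$. There are at most $m$ triples $(a_i,b_i,\beta_i)\in\mathbb R^E_+\times\mathbb R^r\times\mathbb R$ and a map $w:\{0,1\}^n\to\mathbb R^r$ such that:*

*(i) $a_i\cdot y(x)+b_i\cdot w(x)\ge\beta_i$ for all $i$ and $x$;*

*(ii) for every route $\pi$ there are multipliers $\lambda_i\ge0$ with*
$$\sum_i\lambda_ia_i=\frac MD\chi_\pi,\qquad \sum_i\lambda_ib_i=0,\qquad \sum_i\lambda_i\beta_i\ge1 .$$

*Proof.* Fix $y_*=0$ and $u_e=0$ for all $e\in E$, and put $\tau=1-u_*/D$. We obtain a system in $(y,\tau,w)\in\mathbb R^E\times\mathbb R\times\mathbb R^r$.

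The policy that maintains all paths gives a solution with $y=0$ and $\tau=0$. After a translation of $w$, this solution is the origin.

No single arc meets every route. Hence the policy that drops only $e$ gives a solution $(\mathbf 1_e,0,w^e)$, where $\mathbf 1_e$ is a unit vector. We take $w-\sum_ey_ew^e$ as the new vector of additional variables, so that every $(\mathbf 1_e,0,0)$ is a solution.

Keep the inequalities that are tight at the origin and write them as $a_i\cdot y+b_i\cdot w\ge\beta_i\tau$. The solutions $(\mathbf 1_e,0,0)$ show that $a_i\ge0$. The policy with $y=y(x)$ has $\tau=1$. Any extension $w(x)$ of it satisfies (i).

By (2), the inequality $(M/D)\,y(\pi)-\tau\ge0$ is valid, and it is tight at the origin. By linear programming duality, it is a nonnegative combination of the inequalities that are tight there. This gives (ii). □

Since $a_i\ge0$, a triple with $\lambda_i>0$ in (ii) has $a_i$ supported on $\pi$. We will bound $m$ by finding many routes that are exactly the support of some $a_i$.

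**PROPOSITION 2.** *For $0\le r\le n$ we have $f(r,D)\ge q(q+1)^{n-r}$. The same bound holds for every formulation of $\mathcal N(n,q)$ with $r$ additional variables and gap $1$.*

*Proof.* Apply Lemma 1 with $M=D$. For $j=0,\dots,n$, let $x^j$ have ones exactly in positions $1,\dots,j$. Put $\Delta_v=w(x^v)-w(x^{v-1})$ for $v=1,\dots,n$. These vectors lie in $\mathbb R^r$, so they are all spanned by those indexed by some set $R$ of at most $r$ inner nodes.

Let $\pi$ be a route that avoids $R$, with multipliers $\lambda$. Each $y(x^j)$ cuts $\pi$ exactly once. Therefore, by (ii),
$$\sum_i\lambda_i\big(a_i\cdot y(x^j)+b_i\cdot w(x^j)-\beta_i\big)\le 1-1=0 .$$
By (i), every inequality with $\lambda_i>0$ is tight at every $x^j$. Fix such an $i$. Subtracting the equations for $x^v$ and $x^{v-1}$ gives
$$\sum_{e\text{ leaving }v}a_{ie}-\sum_{e\text{ entering }v}a_{ie}=-\,b_i\cdot\Delta_v\qquad(v=1,\dots,n). \tag{3}$$

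The left side vanishes for $v\in R$, because $a_i$ is supported on $\pi$. By the choice of $R$, the right side then vanishes for every $v$. So $a_i$ satisfies flow conservation at all inner nodes, and it is a multiple of $\chi_\pi$.

By (ii), at least one of these multiples is nonzero. Thus each route avoiding $R$ is the support of some $a_i$, and there are at least $q(q+1)^{n-r}$ such routes.

For the second statement, take $c_*=1$, $c_e=D/T$ for $e\in\pi$, and $c=0$ elsewhere. The optimal value of DMP is $D$. Gap $1$ therefore implies $u_*+Dy(\pi)\ge D$ whenever $y_*=0$ and $u_e=0$ for all $e\in E$. The proof of Lemma 1 uses no other consequence of the constant. □

Propositions 1 and 2 differ by a factor polynomial in the instance size. In particular, a formulation of $\mathcal N(n,q)$ that has polynomial size and is as strong as MILP1′ needs $n-O(\log n)$ additional variables.

## 3. Smaller formulations with larger constants

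The preceding proof uses the equality $M=D$. The following example shows that this is essential.

Let $\ell=\lfloor n/2\rfloor+1$ and introduce a single variable $w$. Keep the bounds, and keep the rows of MILP2′ for routes with fewer than $\ell$ inner nodes. Replace all other rows by
$$w\ge D-Dy(\xi),\qquad u_*+Dy_*\ge w-Dy(\xi').$$
Here $\xi$ ranges over the paths of $G$ formed by node $0$ and $\ell$ inner nodes, and $\xi'$ over the paths formed by $\ell$ inner nodes and node $n+1$.

Given a policy, call a core node *delayed* if it can be reached from $0$ along maintained arcs of $G$. Set $w=D$ if at least $\ell$ inner nodes are delayed, and $w=0$ otherwise. The new rows hold because any two sets of $\ell$ inner nodes intersect. For a route with at least $\ell$ inner nodes, adding the rows of its initial and final parts gives (2) with $M=2D$. Hence
$$f(1,2D)\le 3\cdot2^n q^{\lfloor n/2\rfloor+1}+3|P|. \tag{4}$$

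So doubling the constant allows one variable to halve the exponent of $q$. Applying the same majority principle in several blocks brings the constant arbitrarily close to $D$.

**PROPOSITION 3.** *For all integers $L\ge1$ and $1\le r\le n$,*
$$f\big(r,(1+1/L)D\big)\ \le\ 2^{n+2}\,q^{\,n/2+(L+1)\lceil n/r\rceil/2}+3|P| .$$

*Proof.* Split the inner nodes into consecutive nonempty blocks $B_1,\dots,B_r$ of size at most $\lceil n/r\rceil$. Put $B_0=\{0\}$ and $B_{r+1}=\{n+1\}$. A path of $G$ is *dense* in a block if it contains more than half of the nodes of that block.

We use variables $w_1,\dots,w_r$ and the abbreviations $w_0=D$ and $w_{r+1}=u_*+Dy_*$. Besides the $3|P|$ bounds, the formulation contains
$$w_{k'}\ge w_k-Dy(\xi) \tag{5}$$
for all $k<k'$ and all paths $\xi$ that start in $B_k$, end in $B_{k'}$, are dense in both of these blocks, and are dense in at most $L+1$ blocks altogether.

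*Every policy extends.* For $1\le k\le r$, set $w_k=D$ if more than half of $B_k$ is delayed, and $w_k=0$ otherwise. Inequality (5) is immediate unless $w_k=D$ and $y(\xi)=0$. In that case $\xi$ contains a delayed node of $B_k$, so all its later nodes are delayed. These include more than half of $B_{k'}$, and hence $w_{k'}=D$. This also holds for $k'=r+1$, because $u_*+Dy_*=D$ when node $n+1$ is delayed.

*The constant.* Let a route $\pi$ be dense in the blocks with indices $0=k_0<k_1<\dots<k_t<k_{t+1}=r+1$. For a residue $j$ modulo $L$, select $k_0$, $k_{t+1}$, and all $k_l$ with $1\le l\le t$ and $l\equiv j$.

For two consecutive selected blocks, take the part of $\pi$ from its first node in the earlier block to its last node in the later one. This part is dense in at most $L+1$ blocks, so (5) applies to it. Summing these inequalities gives
$$u_*+Dy_*\ge D-Dy(\pi)-Dy(\pi_j),$$
where $\pi_j$ is the set of arcs of $\pi$ that have both ends in one selected block. The $L$ sets $\pi_j$ are pairwise disjoint. Averaging over $j$ and using $y\ge0$ gives (2) with $M=(1+1/L)D$.

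*The size.* A path in (5) contains at most half of each block, except for at most $L+1$ blocks. So it has at most $(n+2)/2+(L+1)\lceil n/r\rceil/2$ nodes, and one arc fewer. There are at most $2^{n+2}$ choices for its node set and $q$ choices for each arc. □

## 4. Lower bounds for weak formulations

### 4.1. Arbitrary constants

When $M>D$, the equations (3) are lost, and we have no control over the map $x\mapsto w(x)$. We therefore need a statement about arbitrary maps from the cube to $\mathbb R^r$.

Say that a point $\bar w\in\mathbb R^r$ *shatters* a set $S\subseteq\{1,\dots,n\}$ if
$$\bar w\in\operatorname{conv}\{w(x):x_S=\omega\}\qquad\text{for every }\omega\in\{0,1\}^S .$$
Such a value of the additional variables is compatible with every pattern of delays on $S$.

Let $h$ be the binary entropy function. For $\rho=r/n\le1/5$, define $\kappa\in(0,1/2]$ by
$$h(\kappa)=1-\rho-h(\rho). \tag{6}$$
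The right side is at least $0.078$, and $\kappa\to1/2$ as $\rho\to0$.

**LEMMA 2.** *Let $0\le r\le n/5$ and let $w:\{0,1\}^n\to\mathbb R^r$ be any map. Some point $\bar w$ shatters at least $2^{h(\kappa)n}$ sets, and the sets that it shatters have average cardinality at least $\kappa n$.*

The proof, given in Appendix B, combines Pajor's form of the Sauer-Shelah lemma with the Gaussian waist inequality. In the statement of the latter, $\gamma_k$ is the standard Gaussian measure on $\mathbb R^k$ and $\mathbb B^k$ is the Euclidean unit ball.

**PROPOSITION 4 (Gromov 2003; see Klartag 2017, Theorem 1.1).** *Let $1\le r\le n$ and let $W:\mathbb R^n\to\mathbb R^r$ be continuous. Then some fiber $F=W^{-1}(\bar w)$ satisfies $\gamma_n(F+t\mathbb B^n)\ge\gamma_r(t\mathbb B^r)$ for all $t>0$.*

Lemmas 1 and 2 give the main lower bound.

**PROPOSITION 5.** *Let $0\le r\le n/5$ and let $\kappa$ be given by (6). For every finite $M\ge D$, which may depend on $n$ and $q$,*
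$$f(r,M)\ \ge\ 2^{h(\kappa)n}\,q^{\kappa n+1}.$$
*Moreover, $f(0,M)\ge q(q+1)^n$.*

*Proof.* Take the triples and the map of Lemma 1, and the point $\bar w$ of Lemma 2. Let $\pi$ be a route whose set $S$ of inner nodes is shattered by $\bar w$. By (ii),
$$\sum_i\lambda_i(\beta_i-b_i\cdot\bar w)\ge1 .$$
So some $i$ has $\lambda_i>0$ and $b_i\cdot\bar w<\beta_i$. The support of $a_i$ is contained in $\pi$, and we claim that it equals $\pi$.

Suppose that $a_{ie}=0$ for some $e\in\pi$. Let $\omega\in\{0,1\}^S$ be $1$ on the inner nodes of $\pi$ up to and including the tail of $e$, and $0$ on the others. If $x_S=\omega$, then $e$ is the only arc of $\pi$ cut by $y(x)$. Hence $a_i\cdot y(x)=0$, and (i) gives $b_i\cdot w(x)\ge\beta_i$. Since $\bar w$ is a convex combination of such points $w(x)$, we get $b_i\cdot\bar w\ge\beta_i$, a contradiction.

Let $\mathcal S$ be the family of sets shattered by $\bar w$. The claim shows that the size of the formulation is at least $\sum_{S\in\mathcal S}q^{|S|+1}$. By Jensen's inequality and Lemma 2, this is at least $2^{h(\kappa)n}q^{\kappa n+1}$. When $r=0$ every set is shattered, and the sum equals $q(q+1)^n$. □

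Since $|P|\le q(n+2)^2$, Propositions 1, 2, 3 and 5 determine both growth rates.

**COROLLARY 1.** *Fix a ratio $M/D>1$. Let $n\to\infty$ with $r\to\infty$ and $r=o(n)$. Uniformly in $q\ge1$,*
$$f(r,D)=(q+1)^{\,n+o(n)},\qquad f(r,M)=\big(2\sqrt q\,\big)^{\,n+o(n)} .$$

By (4), the condition $r\to\infty$ can be replaced by $r\ge1$ when $M\ge2D$.

For $q=1$ the two rates agree, so a larger constant gains nothing in the exponent. For $q\ge2$, any fixed increase of the constant gives an exponential saving, and further increases do not change the rate.

These bounds have a consequence outside DMP. Take $q=1$ and consider the cut dominant
$$\mathcal C=\{y\in\mathbb R^E_+:\ y(\pi)\ge1\text{ for all routes }\pi\},$$
whose usual compact formulation has $n$ node potentials.

**COROLLARY 2.** *Let a linear system with $r$ additional variables project onto a set between $\mathcal C$ and $\mu^{-1}\mathcal C$. If $\mu=1$ and $r\le n$, it has at least $2^{n-r}$ inequalities. If $\mu\ge1$ is arbitrary and $r\le n/5$, it has at least $2^{h(\kappa)n}$ inequalities.*

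*Proof.* Each $\mathbf 1_e$ is a recession direction of the projection, so it lifts to a recession direction $(\mathbf 1_e,w^e)$ of the system. After the change of variables $w\mapsto w-\sum_ey_ew^e$, all inequalities read $a_i\cdot y+b_i\cdot w\ge\beta_i$ with $a_i\ge0$. Property (i) of Lemma 1 holds because $y(x)\in\mathcal C$. Property (ii) holds, with $\mu$ in place of $M/D$, by Farkas' lemma. The counting arguments of Propositions 2 and 5 use only these two properties. □

### 4.2. Bounded integrality gap

A formulation can have a small gap without having any finite constant, and then Lemma 1 is not available. We show that such formulations have the same exponent when $q$ is large. The following lemma, proved in Appendix B, takes the place of Lemma 1.

**LEMMA 3.** *Let $Q\subseteq\mathbb R^d\times\mathbb R^r$ be convex, and let its projection onto $\mathbb R^d$ contain $z^\circ+[-\delta,\delta]^d$. There is an affine map $\varphi$ such that $(z,\varphi(z))\in Q$ whenever $\|z-z^\circ\|_\infty\le\delta/(r+1)^2$.*

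**PROPOSITION 6.** *Let $0\le r\le n/5$, $\alpha\ge1$ and $C=8\alpha(n+1)(r+1)^2$, and assume that $q\ge2^{n+1}C$. Every formulation of $\mathcal N(n,q)$ with $r$ additional variables and gap at most $\alpha$ has size*
$$m\ge\tfrac12\,(q/C)^{\kappa n+1}.$$

*Proof.* Fix $u=0$ and $z_*=1$, and fix $z_e=0$ on the $q$ arcs from $0$ to $n+1$. Let $E'$ be the set of remaining arcs of $G$. In this proof, routes are routes in $E'$. We obtain a polyhedron $Q$ in the variables $(z,w)\in\mathbb R^{E'}\times\mathbb R^r$. Its projection contains every binary $z$ whose support contains no route.

*Step 1: normalizing the rows.* Any subset of $E'$ splits into its arcs that leave node $0$ and its other arcs, and neither part contains a route. Taking midpoints shows that the projection of $Q$ contains $[0,1/2]^{E'}$.

Apply Lemma 3 with $z^\circ=(1/4,\dots,1/4)$ and $\delta=1/4$, and take $w-\varphi(z)$ as the new additional variables. The rows become
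$$g_i(z,w)=\beta_i+a_i\cdot(z-z^\circ)+b_i\cdot w\ge0,\qquad\text{with}\quad\|a_i\|_1\le4(r+1)^2\beta_i. \tag{7}$$
Put $\varepsilon=1/(2\alpha(n+1))$, and call an arc $e$ *heavy* for row $i$ if $|a_{ie}|>\varepsilon\beta_i$. By (7), each row has at most $C$ heavy arcs.

For a route $\pi$, take $c_e=1$ on $\pi$, $c_*=T/D$ and $c=0$ elsewhere. The optimal value of DMP is $T$, so $y(\pi)\ge1/\alpha$ is valid for $Q$. By Farkas' lemma, we can fix multipliers $\lambda_i^\pi\ge0$ such that $\sum_i\lambda^\pi_ig_i(z,w)\le y(\pi)-1/\alpha$ for all real $(z,w)$. Evaluating at $(z^\circ,0)$ and at $(\chi_\pi,w)$ gives
$$\sum_i\lambda_i^\pi\beta_i\le n+1,\qquad \sum_i\lambda_i^\pi g_i(\chi_\pi,w)\le-\frac1\alpha\quad\text{for all }w. \tag{8}$$

*Step 2: a random subnetwork.* Choose one arc uniformly and independently from each class of $q$ parallel arcs of $E'$, and call the resulting set $\Lambda$. It contains $2^n-1$ routes, one for each nonempty set of inner nodes. For a route $\pi\subseteq\Lambda$, put
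$$o_i(\pi)=\sum_{e\in\Lambda\setminus\pi}|a_{ie}|.$$

Fix a nonempty set of inner nodes and condition on the route $\pi\subseteq\Lambda$ through it. Each arc outside $\pi$ lies in $\Lambda$ with conditional probability at most $1/q$. By (7) and (8), the expectation of $\sum_i\lambda_i^\pi o_i(\pi)$ is at most $4(r+1)^2(n+1)/q$. By Markov's inequality, this sum reaches $1/(2\alpha)$ with probability at most $C/q$. Hence, with probability at least $1/2$,
$$\sum_i\lambda_i^\pi o_i(\pi)<\frac1{2\alpha}\qquad\text{for every route }\pi\subseteq\Lambda. \tag{9}$$

*Step 3: a row with many heavy arcs.* Assume (9). For $x\in\{0,1\}^n$, let $z(x)$ be the incidence vector of the arcs $e\in\Lambda$ with $y(x)_e=0$. Its support contains no route, so it has an extension $(z(x),w(x))\in Q$. By Lemma 2, some $\bar w$ shatters a set $S$ with $|S|\ge s:=\lceil\kappa n\rceil$. Let $\pi\subseteq\Lambda$ be the route through $S$.

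By (8) and (9),
$$\sum_i\lambda_i^\pi\big(g_i(\chi_\pi,\bar w)+o_i(\pi)+\varepsilon\beta_i\big)<0 .$$
So some row $i$ satisfies
$$g_i(\chi_\pi,\bar w)+o_i(\pi)<-\varepsilon\beta_i. \tag{10}$$

Let $e\in\pi$. As in the proof of Proposition 5, $\bar w$ is a convex combination of points $w(x)$ for which $z(x)$ contains all arcs of $\pi$ except $e$. For each of them,
$$0\le g_i(z(x),w(x))\le g_i(\chi_\pi,w(x))-a_{ie}+o_i(\pi).$$
Averaging and using (10) gives $-a_{ie}>\varepsilon\beta_i$. Thus all arcs of $\pi$ are heavy for row $i$.

*Step 4: counting.* With probability at least $1/2$, the set $\Lambda$ contains $s+1$ heavy arcs of a single row. By the union bound, this probability is at most $m\,C^{s+1}q^{-(s+1)}$. The claim follows. □

Consider, for example, $q\ge4^n$ and a fixed $\alpha>1$, with $r\to\infty$ and $r=o(n)$. By Propositions 3 and 6, the least size of a formulation with gap at most $\alpha$ is $q^{\,n/2+o(n)}$. By Propositions 1 and 2, the least size with gap $1$ is $q^{\,n+o(n)}$.

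## 5. Conclusions

If the linear relaxation of MILP1′ is to be matched, then in the worst case no choice of additional variables improves on keeping some of the delay variables by more than a polynomial factor. On the networks $\mathcal N(n,q)$ with $q\ge2$, the tight constants have an exponential price in size. For $r\to\infty$ and $r=o(n)$, loosening them by any fixed factor lowers the base of the growth rate from $q+1$ to $2\sqrt q$, and no larger constant lowers it further.

These are statements about the size of a model. They do not limit row generation, since the instances themselves are minimum cut problems.

Three questions remain open. First, for $M>D$ we do not know the correct exponent when $r$ is proportional to $n$, and our lower bound is stated only for $r\le n/5$. Second, Proposition 6 requires $q$ to be exponential in $n$, so its bound is superpolynomial but not exponential in the instance size. Third, our proofs use dominated policies, and they do not cover formulations that are allowed to cut these off.

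## Appendix A: Proof of Proposition 1

Form a multigraph on $K$ as follows. Each direct-ride arc $(i,j)$ gets length $\sigma_{ij}$. Each connection arc $(i,j)$ is replaced by one copy for every $p$ with $(i,j)\in A^C_p$, of length $\sigma_{ij}+(M_i-\sigma_{ij})y_p$. The length $l(\xi)$ of a path $\xi$ is an affine function of $z$.

For $0\le z\le1$, the least feasible value of $d_k$ is the positive part of $D$ minus the distance from $0$ to $k$. The projection is therefore described by $0\le z\le1$, $u\ge0$ and
$$u_p\ge D-l(\xi)-M_{v_p}y_p\qquad\text{for all $p\in P$ and all paths $\xi$ from $0$ to $v_p$.} \tag{11}$$

We have $M_0=D$ and $M_j\ge M_i-\sigma_{ij}$ on every arc. So a path from $0$ that visits a node $k$ with $M_k=0$ has length at least $D$, and its inequality is redundant. In every other path from $0$, all intermediate nodes are inner.

Choose a set $R$ of $r$ inner nodes. Introduce variables $w_k$ for $k\in R$, and put $w_0=D$. Call a path *admissible* if all its intermediate nodes are inner nodes outside $R$. A path with a single node is admissible. For each $k\in R\cup\{0\}$, impose

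$$\begin{aligned}
w_{k'}&\ge w_k-l(\xi)&&\text{for $k'\in R\setminus\{k\}$ and admissible $\xi$ from $k$ to $k'$},\\
u_p&\ge w_k-l(\xi)-M_{v_p}y_p&&\text{for $p\in P$ and admissible $\xi$ from $k$ to $v_p$}.
\end{aligned}$$

Every solution of the relaxation of MILP1′ satisfies these rows with $w_k=d_k$ for $k\in R$. Conversely, each irredundant inequality (11) is a sum of these rows, obtained by cutting its path at the nodes of $R$.

The graph is acyclic, so a set of intermediate nodes can be visited in at most one order. Hence there are at most
$$\sum_j\binom{n-r}{j}q^{j+1}=q(q+1)^{n-r}$$
admissible paths between two given nodes. There are at most $(r+1)(r+|P|)$ choices of $k$ and of $k'$ or $p$, and there are $3|P|$ bounds. □

## Appendix B: Proofs of technical lemmas

*Proof of Lemma 2.* For $r=0$ all sets are shattered and the statement holds. Assume $r\ge1$.

For $\bar w\in\mathbb R^r$ and $A\subseteq\{1,\dots,n\}$, define
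$$\Omega_A(\bar w)=\big\{\omega\in\{0,1\}^A:\ \bar w\in\operatorname{conv}\{w(x):x_A=\omega\}\big\}.$$
Let $N$ be the largest cardinality of $\Omega_A(\bar w)$ over all $A$ and $\bar w$.

The lemma of Pajor (1985) states that every $\Omega\subseteq\{0,1\}^A$ projects onto $\{0,1\}^S$ for at least $|\Omega|$ subsets $S\subseteq A$. If $\Omega_A(\bar w)$ projects onto $\{0,1\}^S$, then $\bar w$ shatters $S$, because prescribing fewer coordinates enlarges the convex hull. So some point shatters at least $N$ sets. We now bound $N$ from below.

Fix $\eta>0$ and a continuous function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\eta]$ and $1$ on $[\eta,\infty)$. For $\zeta\in\mathbb R^n$, let $W(\zeta)$ be the expectation of $w(x)$ when the $x_v$ are independent and $\Pr(x_v=1)=\psi(\zeta_v)$. The map $W$ is continuous. Let $F=W^{-1}(\bar w)$ be the fiber given by Proposition 4. It is closed and nonempty.

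Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^n$. By Proposition 4, $\operatorname{dist}(\Gamma,F)$ is stochastically dominated by the norm of a standard Gaussian vector in $\mathbb R^r$. Thus, for $t>0$ and $\theta=(1+2t)^{-1/2}$,
$$\mathbb E\,e^{-t\operatorname{dist}(\Gamma,F)^2}\ \ge\ \theta^r. \tag{12}$$

For an upper bound, let $\zeta$ be a point of $F$ nearest to $\Gamma$, and put
$$A=\{v:\ |\zeta_v|\ge\eta\text{ and }\zeta_v\Gamma_v>0\}.$$
Let $X\in\{0,1\}^n$ mark the positive coordinates of $\Gamma$. Then $\bar w=W(\zeta)$ is an average of points $w(x)$ with $x_A=X_A$, so $X_A\in\Omega_A(\bar w)$. For $v\notin A$ we have $|\Gamma_v-\zeta_v|\ge(|\Gamma_v|-\eta)_+$. Summing over all possible sets $A$ gives the pointwise bound
$$e^{-t\operatorname{dist}(\Gamma,F)^2}\le\sum_{A}\mathbf 1\big[X_A\in\Omega_A(\bar w)\big]\prod_{v\notin A}e^{-t(|\Gamma_v|-\eta)_+^2}.$$

Put $\theta_\eta=\mathbb E\,e^{-t(|\Gamma_1|-\eta)_+^2}$. The coordinates of $\Gamma$ are independent, so taking expectations and using (12) yields
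$$\theta^r\le\sum_AN\,2^{-|A|}\,\theta_\eta^{\,n-|A|}=N\big(\tfrac12+\theta_\eta\big)^n .$$
The number $N$ does not depend on $\eta$, and $\theta_\eta\to\theta$ as $\eta\to0$. Hence $N\ge\theta^r(\frac12+\theta)^{-n}$ for every $\theta\in(0,1)$. Choosing $\theta=\rho/(2(1-\rho))$ gives
$$N\ge2^{n-r}\rho^r(1-\rho)^{n-r}=2^{n(1-\rho-h(\rho))}=2^{h(\kappa)n}.$$

Finally, let $\mathcal S$ be the family of all sets shattered by a point that attains $N$, and let $\bar s$ be their average cardinality. Apply subadditivity of entropy to a uniformly random member of $\mathcal S$, and then concavity of $h$. This gives $\log_2|\mathcal S|\le n\,h(\bar s/n)$. So $h(\bar s/n)\ge h(\kappa)$, and therefore $\bar s\ge\kappa n$. □

*Proof of Lemma 3.* The case $r=0$ is trivial, so let $r\ge1$. Assume $z^\circ=0$ and write $I=[-\delta,\delta]^d$. Replace $Q$ by the convex hull of one lift of each vertex of $I$.

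The set $F=\{w:(0,w)\in Q\}$ is a nonempty polytope of dimension at most $r$. Translate $w$ so that the centroid of $F$ is the origin. The Minkowski-Radon inequality then gives $-F\subseteq rF$.

Given $z\in I$, choose $(z,w')$ and $(-z,w'')$ in $Q$. Then $(w'+w'')/2\in F$, so $\big(0,-(w'+w'')/(2r)\big)\in Q$. Combine this point, with weight $r/(r+1)$, with each of the two chosen points. We obtain
$$\pm\frac1{r+1}\Big(z,\frac{w'-w''}2\Big)\in Q .$$
Thus the projection of $U=Q\cap(-Q)$ contains $I/(r+1)$.

The set $U$ is the unit ball of a norm on its linear span $V$. The subspace $V_0=\{(z,w)\in V:z=0\}$ has dimension at most $r$. By Auerbach's lemma and the Hahn-Banach theorem, there is a linear projection $\Pi$ of $V$ onto $V_0$ of norm at most $r$.

The map $v\mapsto v-\Pi v$ preserves the $z$-part and vanishes on $V_0$. So it has the form $(z,w)\mapsto(z,\varphi(z))$ with $\varphi$ linear, and its norm is at most $r+1$. Every $z\in I/(r+1)^2$ has a lift of norm at most $1/(r+1)$. Hence $(z,\varphi(z))\in U\subseteq Q$. Undoing the translations makes $\varphi$ affine. □

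## References

- Cevallos, A., S. Weltge, R. Zenklusen. 2018. Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA 2018*. arXiv:1712.02176.
- Conforti, M., M. Di Summa, Y. Faenza. 2020. Balas formulation for the union of polytopes is optimal. *Mathematical Programming* **180** 311–326.
- Dal Sasso, V., L. De Giovanni, M. Labbé. 2019. Strengthened formulations and valid inequalities for single delay management in public transportation. *Transportation Science* **53**(5) 1271–1286.
- De Giovanni, L., G. Heilporn, M. Labbé. 2014. A polyhedral study for delay management in public transportation. *Procedia - Social and Behavioral Sciences* **108** 15–25.
- Emdin, G., A. S. Kulikov, I. Mihajlin, N. Slezkin. 2022. CNF encodings of parity. arXiv:2203.01082.
- Gatto, M., B. Glaus, R. Jacob, L. Peeters, P. Widmayer. 2004. Railway delay management: exploring its algorithmic complexity. *Lecture Notes in Computer Science* **3111** 199–211.
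- Gromov, M. 2003. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* **13** 178–215.
- Heilporn, G., L. De Giovanni, M. Labbé. 2008. Optimization models for the single delay management problem in public transportation. *European Journal of Operational Research* **189**(3) 762–774.
- Hildebrand, R., R. Weismantel, R. Zenklusen. 2017. Extension complexity lower bounds for mixed-integer extended formulations. *Proceedings of SODA 2017*.
- Jeroslow, R. G. 1975. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics* **11** 119–124.
- Kaibel, V., S. Weltge. 2015. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* **154** 407–425.
- Klartag, B. 2017. Convex geometry and waist inequalities. *Geometric and Functional Analysis* **27** 130–164. arXiv:1608.04121.
- Pajor, A. 1985. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.
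- Schöbel, A. 2001. A model for the delay management problem based on mixed-integer-programming. *Electronic Notes in Theoretical Computer Science* **50**(1).
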